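# THE OPTIMAL REGRET OF MEAN-REVERTING LINEAR BANDITS ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear bandits whose hidden parameter is a Gaussian mean-reverting process, either unconstrained or projected onto a ball. For the hypercube action set, with long-term mean zero and known model parameters, we determine the optimal steady-state regret up to universal constant factors. The result covers both models, every dimension $d\ge2$, and all reversion rates, noise levels and radii. Until it saturates, the regret is a sum of four costs. They come from observation noise, the drift of the other coordinates, the limit of one measurement per round, and the discreteness of the actions. The last cost is a squared logarithm, and it disappears on the solid cube. A multiscale estimator attains the optimal order without a covariance matrix or a particle filter.

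***Index Terms***— Linear Bandits, Mean Reversion, Steady-State Regret, High Dimension

## 1. INTRODUCTION

A decision maker often controls many binary choices at once and observes only their combined payoff. This is a linear bandit on the hypercube. If the value of each choice fluctuates around an equilibrium, learning never ends, and the basic question is how much reward must be lost per round.

Meng and Wu [1] posed this question for a state with reversion rate $\rho$ and evolution noise $\sigma_w$, and for actions of norm at most $L$. They gave a lower bound of order $L\sigma_w\sqrt{d\rho}$ on the vertices of the hypercube. For a greedy Kalman policy with observation noise $\sigma_e=\sigma_w$, they gave an upper bound of order $L\sigma_w\sqrt{d/\rho}$. The two differ by a factor $1/\rho$, and the second has the order of the optimal reward itself. They also introduced a model in which the state is projected onto a ball of radius $S$, and proposed a particle filter for it without a regret guarantee.

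We close this gap on the hypercube in both models. Assume that $d\ge2$, that the long-term mean is zero, and that the parameters are known. Set $S=\infty$ in the unconstrained model, and let
$$s=\min\{\rho^{-1/2},\,S/(\sigma_w\sqrt d)\}.$$
We prove that, up to universal constants, the optimal steady-state regret is
$$\frac{L\sigma_w\sqrt d}{s}\,\min\Big\{s^2,\ \frac{\sigma_e\sqrt d}{L\sigma_w}+\sqrt d+\frac{d^2}{s^2}+\chi\log^2s\Big\},\tag{1}$$
where $\chi=1$ for the vertices and $\chi=0$ for the solid cube.

Each summand has its own cause. The first is observation noise. The second is present even with exact rewards, because the drift of all other coordinates masks the one being measured. The third arises because the coordinates near zero compete for one scalar observation per round. The fourth is the price of checking a coordinate by reversing it completely. Formula (1) also shows that the projection affects the order of the regret only through $s$.

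Slivkins and Upfal [2] studied steady-state regret for independent Brownian arms, and Chen *et al.* [3] treated autoregressive arms whose state is revealed when pulled. In those models each observation concerns a single arm. Min and Russo [4] bound regret through the entropy rate of the optimal action. Bogunovic *et al.* [5] and Mandl and Kekkonen [6] use autoregressive dynamics for Gaussian process rewards, and their upper and lower bounds do not match. Variation-budget results such as [7] concern worst-case paths. To our knowledge, the optimal order on the hypercube was not known in either model of [1].

Several of our tools have earlier sources. Revisiting an option after a time comparable to its squared gap goes back to [2]. Paired probes with random signs are due to Spall [8], and our nested candidate lists resemble distilled sensing [9]. The lower bounds use coordinatewise testing [10, Ch. 24] and a rotation argument of the kind used in query complexity [11].

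## 2. PROBLEM FORMULATION

In round $t\ge1$ the learner chooses $x_t\in\mathcal D_\chi$, where $\mathcal D_1=\{\pm L/\sqrt d\}^d$ and $\mathcal D_0=[-L/\sqrt d,L/\sqrt d]^d$. It observes $y_t=x_t^\top\theta_t+\eta_t$. The state follows
$$\theta_{t+1}=\Pi_S(\alpha\theta_t+\xi_t),\qquad \alpha=1-\rho.\tag{2}$$
Here $\Pi_S$ projects onto the ball $\mathcal B(S)$ of radius $S$ about the origin. The noises $\xi_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_e^2)$ are all independent.

We allow $d\ge2$, $\rho\in(0,1)$, $S\in(0,\infty]$, $L,\sigma_w>0$ and $\sigma_e\ge0$. The learner knows these parameters and may randomize. As in the lower bounds of [1], the long-term mean is zero. This is a restriction, since a nonzero mean changes the optimal actions.

The chain has a unique stationary law $\pi$ and converges to it (by Doeblin's condition when $S<\infty$). We take $\theta_0\sim\pi$. The steady-state regret of a policy is
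$$\bar r=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Er_t,\qquad r_t=\max_{x\in\mathcal D_\chi}x^\top\theta_t-x_t^\top\theta_t,$$
and $r^*$ is its infimum over policies.

Until Theorem 4 we rescale so that $\sigma_w=1$ and $L=\sqrt d$. Regret is then measured in units of the original $L\sigma_w/\sqrt d$, and the observation noise becomes $\sigma=\sigma_e\sqrt d/(L\sigma_w)$. We have $r_t=\sum_ir_{t,i}$, where $r_{t,i}=|\theta_{t,i}|-x_{t,i}\theta_{t,i}\ge0$. Put $R=s\sqrt d\le S$, and note that $\rho\le s^{-2}$. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

We use three facts about a uniform unit vector $U$. The density of $\sqrt dU_1$ lies between $c$ and $C$ on $[-1,1]$. Its $p$th absolute moment is at most $C_p$. Finally, for $l\le d$,
$$\mathbb P\big(\max_{i\le l}|U_i|\le y/\sqrt d\big)\le C_ly^l.\tag{3}$$
To see (3), write a standard Gaussian vector as $U$ times an independent norm, which is at most $\sqrt{2d}$ with probability at least $1/2$.

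The next two lemmas let us treat both models together.

**Lemma 1.** *The direction of $\theta_0$ is uniform and independent of its norm. Moreover:*

*(a) $\mathbb E\|\theta_0\|^p\le C_pR^p$ for $p\ge1$, and $\mathbb P(\|\theta_0\|\le yR)\le(ey)^d$ for $y>0$.*

*(b) $\mathbb E|\theta_{0,1}|^p\le C_ps^p$. If $d\ge2l$, then $\mathbb P(\max_{i\le l}|\theta_{0,i}|\le u)\le C_l(u/s)^l$.*

*(c) The probability that the projection is active in at least one of $n$ given consecutive steps is at most $C(nd/s^2)^{1/3}$.*

*Proof.* Uniqueness makes $\pi$ invariant under orthogonal maps. Let $\gamma=\mathcal N(0,vI)$ be the stationary law without projection, so that $1/(2\rho)\le v\le1/\rho$. We claim that
$$\gamma(\mathcal B(u))\le\pi(\mathcal B(u))\le\gamma(\mathcal B(u))/\gamma(\mathcal B(S))\qquad(u<S).$$
The probability that $\alpha\theta+\xi\in\mathcal B(u)$ is a nonincreasing function of $\|\theta\|$ [12]. Together with the invariance of $\gamma$, this shows that a step of (2) preserves each family of inequalities. Both hold for $\gamma$ conditioned on $\mathcal B(S)$, so both hold for $\pi$.

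The moment bound in (a) is trivial if $R=S$. Otherwise $v\le s^2$, and it follows from the left inequality. For $y<1$, the right inequality gives
$$\pi(\mathcal B(yR))\le\gamma(\mathcal B(yR))/\gamma(\mathcal B(R))\le y^de^{R^2/(2v)}\le(ey)^d.$$
In particular $\mathbb E(R/\|\theta_0\|)^l\le C_l$ when $d\ge2l$. Part (b) now follows by conditioning on the norm.

For (c), assume $S<\infty$ and $nd\le s^2$, so that $\alpha\ge1/2$. The variables $G_t=\theta_t^\top\xi_t/\|\theta_t\|$ are independent standard normals. The variable $Y_t=\|\xi_t\|^2/(2\|\theta_t\|)$ has mean at most $C\sqrt d/s$, and
$$\|\alpha\theta_t+\xi_t\|\le\|\theta_t\|+\alpha G_t+Y_t.$$
For $\ell\ge1$, let $\varphi(z)=\int_0^z\min\{u^+,2\ell\}\,du$. Then
$$\varphi(S-\|\theta_1\|)\ge\varphi(S-\|\theta_0\|-\alpha G_0)-2\ell Y_0.$$
By convexity, $\mathbb E\varphi(z-\alpha G_0)-\varphi(z)$ is nonnegative. It is at least $c$ for $z\in[0,\ell]$, since $\varphi''=1$ on $(0,2\ell)$. Stationarity therefore gives $\mathbb P(\|\theta_0\|\ge S-\ell)\le C\ell\sqrt d/s$.

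From any other starting point, a projection requires a partial sum of $\alpha G_t+Y_t$ to exceed $\ell$. By the Kolmogorov and Markov inequalities, this has probability at most $4n/\ell^2+Cn\sqrt d/(s\ell)$. Take $\ell=\sqrt n\,(s^2/(nd))^{1/6}$. □

**Lemma 2.** *Let $B_t=\sum_{u<t}\xi_u$. There are random numbers $1=\Lambda_0\ge\Lambda_1\ge\dots>0$ such that, for every seminorm $|\cdot|$,*
$$|\theta_t-\Lambda_t\theta_0-B_t|\le(1-\Lambda_t)\max_{u\le t}|B_u|.$$
*For all $y>0$ and $n\ge1$, we have $\mathbb P(1-\Lambda_n>y\mid\theta_0)\le Ce^{-cy^2s^2/n}$.*

*Proof.* Write $\theta_{u+1}=\kappa_u(\alpha\theta_u+\xi_u)$ with $\kappa_u\in(0,1]$, and set $\Lambda_t=\prod_{u<t}\alpha\kappa_u$. Then $\theta_t=\Lambda_t\theta_0+\sum_{u<t}\omega_u\xi_u$, where the weights $\omega_u\in[\Lambda_t,1]$ are nondecreasing in $u$. Summation by parts in $\sum_{u<t}(1-\omega_u)\xi_u$ gives the first claim.

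For the second, we may assume $6n/s^2\le y\le1$, so that $n\rho\le y/6$. This settles the case $S=\infty$. Otherwise,
$$2S^2(1-\kappa_u)\le\|\alpha\theta_u+\xi_u\|^2-\|\theta_{u+1}\|^2.$$
Sum this up to the last active projection before time $n$, after which the norm equals $S\ge\|\theta_0\|$. We obtain
$$1-\Lambda_n\le n\rho+\frac1{S^2}\max_{0\le k\le n}\sum_{u<k}\alpha\theta_u^\top\xi_u+\frac1{2S^2}\sum_{u<n}\|\xi_u\|^2.$$
By the exponential maximal inequality, the middle term exceeds $y/3$ with probability at most $e^{-y^2S^2/(18n)}$. The last term exceeds $y/2$ with probability at most $2^{nd/2}e^{-yS^2/4}\le e^{-yS^2/6}$, because $yS^2\ge6nd$. □

## 3. REGRET LOWER BOUND

We reveal the state to the learner at an arbitrary time, relabelled $0$. Let $\mathcal H_t$ contain $\theta_0$, the history up to time $0$, the learner's random seed, and $y_1,\dots,y_t$.

### 3.1. Regret lower bound for both cubes

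**Theorem 1.** *On $\mathcal D_0$, and hence on $\mathcal D_1$, every policy satisfies*
$$\bar r\ge c\,\frac ds\min\Big\{s^2,\ \sigma+\sqrt d+\frac{d^2}{s^2}\Big\}.$$

*Proof.* Fix a small universal constant $c_0$.

**Step 1: small $s$.** Suppose $s^2<1/c_0$, and let $z=\alpha\theta_0+\xi_0$. We have $|\theta_{0,i}|\le C$ with probability at least $1/2$, and $\xi_0$ is independent of $(\theta_0,x_1)$. So with probability at least $c$, both $|z_i|\ge1$ and $x_{1,i}z_i\le0$.

By Markov's inequality, we can also require $\|z\|\le C\sqrt d$ and keep half of this probability. The projection then multiplies $z$ by at least $cs$. Thus $\mathbb Er_1\ge cds$, which suffices.

**Step 2: reduction to estimation.** From now on, let $n$ be an integer with $1\le n\le c_0s^2$. Put
$$U=\theta_0/\|\theta_0\|,\qquad \mathcal I=\{i:|U_i|\le c_0\sqrt n/R\},\qquad k=\mathbb E|\mathcal I|.$$
The facts about uniform vectors give $k\ge cd\sqrt n/s$ and $\mathbb E|\mathcal I|^2\le k+Ck^2$.

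For $i\in\mathcal I$, define
$$w_i=\frac{e_i-U_iU}{\sqrt{1-U_i^2}},\qquad q_{t,i}=w_i^\top\theta_t,\qquad m_i=\mathbb E[q_{n,i}\mid\mathcal H_{n-1}].$$
The unit vector $w_i$ is orthogonal to $\theta_0$, and $|w_i^\top x|\le2$ for every action $x$. Lemma 2 gives $\mathbb E[(1-\Lambda_n)^2\mid\theta_0]\le Cn/s^2$. With Doob's inequality and $c_0$ small, it therefore yields
$$\mathbb E[q_{t,i}^2\mid\mathcal H_0]\le16n\quad(t\le n),\qquad \mathbb E\big[|q_{n,i}|\,\big|\,\mathcal H_0\big]\ge\sqrt n/2.$$

Since $\theta_{n,i}=\sqrt{1-U_i^2}\,q_{n,i}+U_iU^\top\theta_n$, we have
$$r_{n,i}\ge\tfrac12(|q_{n,i}|-x_{n,i}q_{n,i})-2|U_i|\,\|\theta_n\|.$$
By rotation invariance, $\mathbb E[\|\theta_n\|\mid U]\le CR$. For small $c_0$ it follows that $\mathbb Er_n\ge k\sqrt n/5-\mathbb E\sum_{i\in\mathcal I}|m_i|$. Consequently,
$$\mathbb E\sum_{i\in\mathcal I}|m_i|\le\frac{k\sqrt n}{10}\quad\Longrightarrow\quad\mathbb Er_n\ge\frac{cdn}{s}.\tag{4}$$

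Given $\mathcal H_0$, the path $(\theta_t)$ has the same law as its mirror image $(\theta_t-2q_{t,i}w_i)$. For $n=1$ this gives $m_i=0$, so $\bar r\ge cd/s$.

Below we choose $n$ in three ways, using a small universal $\beta\le c_0$. Whenever the choice gives $n=0$, the bound for $n=1$ is already sufficient.

We will use the following consequence of Pinsker's inequality. Suppose a random path and its mirror image have the same law, and mirroring negates $q_{n,i}$. Let $\mathsf D$ be the Kullback–Leibler divergence between the laws of the observations given the path and given its image. Then, conditionally on $\mathcal H_0$, every statistic $\phi$ of the observations with $|\phi|\le1$ satisfies
$$\mathbb E[\phi\,q_{n,i}]\le\mathbb E\big[|q_{n,i}|\sqrt{\mathsf D}\big]\le\big(\mathbb Eq_{n,i}^2\cdot\mathbb E\mathsf D\big)^{1/2}.\tag{5}$$

**Step 3: observation noise.** Let $n=\lfloor\beta\min\{s^2,\sigma\}\rfloor$. Mirroring the state path changes the mean of $y_t$ by at most $4|q_{t,i}|$. The chain rule gives $\mathsf D\le8\sigma^{-2}\sum_{t<n}q_{t,i}^2$. Taking $\phi=\operatorname{sign}m_i$ in (5), we get
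$$\mathbb E\big[|m_i|\,\big|\,\mathcal H_0\big]\le Cn^{3/2}/\sigma\le C\beta\sqrt n.$$
So (4) applies.

**Step 4: one observation per round.** Let $n=\lfloor\beta\min\{s^2,d^2/s^2\}\rfloor$, which is at most $\beta d\le d/2$. Put $V=\theta_n-(U^\top\theta_n)U$. By Lemma 2, $\mathbb E\|V\|^2\le16nd$.

Choose orthonormal vectors $U,v_1,\dots,v_{n-1}$ such that $v_t$ is $\mathcal H_{t-1}$-measurable and $x_t\in\operatorname{span}(U,v_1,\dots,v_t)$. Given $\mathcal H_t$, the law of the state path is invariant under all orthogonal maps that fix $U,v_1,\dots,v_t$. This holds for $t=0$. It passes from $t-1$ to $t$ because these maps leave $y_t$ unchanged.

It follows that $M=\mathbb E[V\mid\mathcal H_{n-1}]$ lies in the span of $v_1,\dots,v_{n-1}$. It also follows that $\mathbb E(v_t^\top V)^2\le\mathbb E\|V\|^2/(d-t)$. Hence $\mathbb E\|M\|^2\le32n^2$. Since $|m_i|\le2|M_i|$,
$$\mathbb E\sum_{i\in\mathcal I}|m_i|\le Cn\sqrt k.$$
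Finally $k\ge cd\sqrt n/s\ge cn/\sqrt\beta$, so (4) applies for small $\beta$.

**Step 5: drift of the other coordinates.** It remains to obtain the term $\sqrt d$. By Steps 2 and 4, we may assume that $d$ exceeds a large constant and that $s^2\ge d^{3/2}$. Let $n=\lfloor\beta\sqrt d\rfloor$.

Call an action *short* if $\|x\|^2<d/4$. Consider an auxiliary experiment with the same $\mathcal H_0$ and the same noises. In it, the projection is switched off and every short action is replaced by $(1,\dots,1)$.

Fix $i\in\mathcal I$. In the auxiliary experiment, the path $(q_{t,i})$ is symmetric and independent of the state components orthogonal to $w_i$. The corresponding components of the actions satisfy $\|x_t^\perp\|^2\ge d/4-4\ge d/8$.

Condition on the path $(q_{t,i})$. For a fixed action sequence, the observations are Gaussian, with a covariance $\Gamma$ that does not depend on this path. For a vector $a$, put $z_u=\sum_{u\le t<n}\alpha^{t-u}a_tx_t^\perp$. Then $a_ux_u^\perp=z_u-\alpha z_{u+1}$, and so
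$$a^\top\Gamma a\ge\sum_{u=1}^{n-1}\|z_u\|^2\ge\frac14\sum_{u=1}^{n-1}a_u^2\|x_u^\perp\|^2\ge\frac d{32}\|a\|^2.$$

Negating the path shifts the mean by a vector $\delta$ with $|\delta_t|\le4|q_{t,i}|$. Let $\Gamma=AA^\top$ be the Cholesky factorization. The standardized conditional mean of $y_t$ shifts by $(A^{-1}\delta)_t$, which depends on the history only through $x_1,\dots,x_t$. For adaptive actions, the chain rule therefore gives
$$\mathsf D=\tfrac12\mathbb E[\delta^\top\Gamma^{-1}\delta]\le\frac Cd\sum_{t<n}q_{t,i}^2.$$
By (5), $\mathbb E[\phi\,q_{n,i}\mid\mathcal H_0]\le C\beta\sqrt n$ in the auxiliary experiment.

Let $F_1$ be the event of an active projection by time $n$, and $F_2$ the event of a short action by time $n$. The two experiments agree outside $F_1\cup F_2$. By Cauchy–Schwarz, the true experiment satisfies
$$\mathbb E\sum_{i\in\mathcal I}|m_i|\le C\beta k\sqrt n+C\sqrt{nk\,\mathbb E[|\mathcal I|\mathbf 1_{F_1\cup F_2}]}.\tag{6}$$
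The event $F_1$ is rotation invariant and hence independent of $U$. Lemma 1(c) gives $\mathbb E[|\mathcal I|\mathbf 1_{F_1}]\le C\beta^{1/3}k$.

To control $F_2$, suppose that $\sum_{t=1}^n\mathbb Er_t\le dn^2/s$. A short action has at least $d/2$ coordinates of modulus below $3/4$. It therefore incurs regret at least $dy/16$, unless at least $d/4$ state coordinates have modulus at most $y$. By counting pairs and using Lemma 1(b), the latter event has probability at most $Cy^2/s^2$. With $y=(ns)^{1/3}$,
$$\mathbb P(F_2)\le\frac{16n^2}{sy}+\frac{Cny^2}{s^2}\le\frac{Cd^{5/6}}{s^{4/3}}\le Cd^{-1/6}\min\{1,k\}.$$
Since $\mathbb E|\mathcal I|^2\le k+Ck^2$, we get $\mathbb E[|\mathcal I|\mathbf 1_{F_2}]\le Cd^{-1/12}k$. Take $\beta$ small and then $d$ large. Then (6) verifies the condition in (4).

Whether or not our supposition holds, we conclude that
$$\mathbb Er_n+\frac1n\sum_{t=1}^n\mathbb Er_t\ge\frac{cdn}s.$$
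Averaging over the time origin and taking the largest of the three bounds proves the theorem. □

### 3.2. Regret lower bound for the vertices

On the vertices, even a coordinate whose sign is nearly certain is expensive to monitor. The next proof adds up this cost over logarithmically many scales.

**Theorem 2.** *On $\mathcal D_1$, every policy satisfies $\bar r\ge c\,(d/s)\min\{s^2,\log^2s\}$.*

*Proof.* By Theorem 1, we may assume that $s$ exceeds a large constant and that $d\le\log^4s$. All $o(\cdot)$ terms below are uniform as $s\to\infty$.

Let $\Delta$ be a power of two in $[s^{1/8},s^{1/4}]$, and put $n=\lceil128\Delta^2/\log\Delta\rceil\le\sqrt s$. Fix a coordinate $i$ and a partner $j\ne i$. Let $A$ be the event that:

- $2\Delta\le\theta_{0,i}\le3\Delta$ and $\theta_{0,j}\ge\sqrt s$;
- given $\theta_0$, the probability of an active projection within $2n$ steps is at most $s^{-1/3}$.

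The second condition depends only on $\|\theta_0\|$. By Lemma 1(c) and Markov's inequality, it fails with probability $o(1)$. By Lemma 1(a), $\|\theta_0\|\in[cR,CR]$ with probability at least $3/4$. Given such a norm, the uniform direction meets the first condition with probability at least $c\Delta/s$. Hence $\mathbb P(A)\ge c\Delta/s$.

Define the charge
$$\ell_t=r_{t,i}\mathbf 1\{\Delta\le\theta_{t,i}\le4\Delta\}+s^{-1/10}r_t.$$
We claim that $\mathbb E[\sum_{t=1}^{2n}\ell_t\mid\mathcal H_0]\ge c\Delta$ on $A$. We compute conditional probabilities with the projection switched off, which changes each by at most $s^{-1/3}$. Let $E$ be the event that $x_{t,i}=x_{t,j}=1$ for all $1\le t\le2n$.

Suppose first that $\mathbb P(E)<1/2$. We have $\sqrt n=o(\Delta)$ and $\alpha^{2n}=1-o(1)$. So with probability $1-o(1)$, both $\theta_{t,i}\in[\Delta,4\Delta]$ and $\theta_{t,j}\ge\sqrt s/2$ throughout. If in addition $E$ fails, some $\ell_t$ is at least $\Delta$. The claim follows.

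Suppose instead that $\mathbb P(E)\ge1/2$. Put $Q_t^\pm=(e_i\pm e_j)^\top(\theta_t-\alpha^t\theta_0)/\sqrt2$, so that
$$\theta_{t,i}=\alpha^t\theta_{0,i}+(Q_t^++Q_t^-)/\sqrt2.$$
While $x_{t,i}=x_{t,j}$, the observations do not involve $Q^-$. Hence $Q^-$ is independent of $(\mathbf 1_E,Q^+)$. For $n\le t\le2n$, both Gaussian variables have variance in $[n/2,2n]$. Therefore
$$\mathbb P(Q_t^-\le-8\Delta)\ge1/\Delta,\qquad\mathbb P(E,\ Q_t^+\le\Delta)\ge1/4.$$
In the true experiment, the event $\{x_{t,i}=1,\ \theta_{t,i}\le-\Delta\}$ thus has probability at least $1/(4\Delta)-s^{-1/3}\ge1/(8\Delta)$. The expected total charge is at least $s^{-1/10}n/4\ge\Delta$. This proves the claim.

Averaging over the time origin, the long-run mean of $\ell_t$ is at least $c\,\mathbb P(A)\Delta/n\ge c(\log s)/s$. Now sum over the $d$ coordinates and the $\Theta(\log s)$ values of $\Delta$. In any round, the charges total at most $(3+ds^{-1/10}\log s)r_t\le4r_t$, which gives the result. □

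## 4. PROPOSED METHOD AND REGRET BOUND

Only the signs of the state matter, so coordinates near zero need frequent and accurate estimates. Our method has one level for each distance scale. Each level measures a list of coordinates and passes those that appear small to the next finer level.

Fix a large universal constant $K$, and put
$$N=\sigma^2+d,\qquad\Delta_0=K^3(N^{1/4}+d/s),\qquad\Delta_j=2^j\Delta_0.$$
If $\Delta_0\ge s$, the method plays any fixed action. Otherwise $s^2>K^3d$, and we let $J$ be the first index with $\Delta_J\ge s$. For $0\le j\le J$, put
$$\lambda_j=2^{\lfloor j/4\rfloor},\qquad\nu_j=\frac{K\lambda_jN}{\Delta_j^2},\qquad\tau_j=\frac{\Delta_j^2}{K(j+1)},\qquad k_j=\frac{d\Delta_j}s.$$
Level $j$ has the following parameters.

| Parameter | Value |
|---|---|
| Probe amplitude $a_j$ | $1$ on $\mathcal D_1$, and $\min\{1,\sqrt{\nu_j}\}$ on $\mathcal D_0$ |
| Probes per group $g_j$ | $\lceil\nu_j\rceil$ |
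| Group size $h_j$ | $\lceil g_j/(K\lambda_j)\rceil$ |
| Number of groups $b_j$ | $\lfloor\tau_j/(16\lambda_jg_j)\rfloor$ |
| Epoch length $n_j$ | $16\lambda_jg_jb_j$ rounds |

Rounds are paired into *slots*. Level $j$ owns the slots whose index is congruent to $(j\bmod4)+4\lambda_j$ modulo $8\lambda_j$. These classes are disjoint. Each level cuts time into consecutive epochs of length $n_j$, and owns exactly $g_jb_j$ slots in each.

To *probe* a group $G$ at level $j$, start from a base action $\bar x\in\{\pm1\}^d$. Obtain $u$ from $\bar x$ by multiplying the coordinates in $G$ by $1-a_j$. Draw a vector $\varepsilon$ with independent uniform signs on $G$ and zeros elsewhere. Play $x_t=u+a_j\varepsilon$ and then $x_{t+1}=u-a_j\varepsilon$. Both actions are feasible. After $g_j$ probes, the estimate for $i\in G$ is
$$\hat\theta_i=\frac1{g_j}\sum_{\text{probes}}\varepsilon_i\,\frac{\alpha y_t-y_{t+1}}{2a_j}.\tag{7}$$

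**Algorithm 1** Multiscale State Estimation

```
Initialize an empty table of estimates for each level j = 0,...,J
for each slot do
    for each level j whose epoch has just ended do
        Replace table j by that epoch's estimates from Eq.(7)
    for each level j whose epoch begins do
        Candidates: all coordinates if j = J; otherwise those with
            an entry of modulus at most Δ_j in table j+1
        List the first b_j h_j candidates and drop any others
        Split the list into at most b_j groups of size at most h_j
        Allot g_j of the level's slots to each group
    Set base action coordinate i to the sign of its entry in the
        lowest-numbered table containing i (+1 if zero or absent)
    If the slot is allotted to a group, probe that group
    Otherwise play the base action twice
```

The definitions give $\nu_j\le K^{-11}2^{-j}\Delta_0^2$ and $g_j\le2K^{-6}\Delta_0^2$. Also $h_j/g_j\ge1/(K\lambda_j)$, so
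$$b_jh_j\ge\frac{\Delta_j^2}{32K^2(j+1)\lambda_j^2}$$
once $b_j\ge1$. Since $\Delta_0\ge K^3d/s$, for large $K$ we obtain
$$b_j\ge26,\qquad\tau_j/2\le n_j\le\tau_j,\qquad b_jh_j\ge2^{j/4}k_j.\tag{8}$$
In particular, level $J$ lists every coordinate.

### 4.1. Estimation error in one epoch

Consider an epoch of level $j$ that starts at round $t_0$. Its *horizon* is the interval $[t_0,t_0+4\tau_j]$. For a listed coordinate $i$, define
$$M_i=\Delta_j+|\theta_{t_0,i}|,\qquad X_i=\max_{t\text{ in the horizon}}|\hat\theta_i-\theta_{t,i}|,\qquad Z_i=X_i\mathbf 1\{X_i>M_i/16\}.$$
Thus $Z_i$ records only large errors. It is either zero or greater than $\Delta_j/16$.

**Lemma 3.** *Let $p=24$ and let $K$ be large. Conditionally on $\theta_{t_0}$ and everything before round $t_0$,*
$$\mathbb E\sum_iZ_i^p\le\frac CK\,8^{-j}\sum_iM_i^p,$$
*where the sums run over the list and $C$ does not depend on $K$.*

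*Proof.* Let $O_i$ be the maximum of $|\theta_{t,i}-\theta_{t_0,i}|$ over the horizon. Since $\Delta_j\le2s$, Lemma 2 and the Gaussian maximal inequality give
$$\mathbb P(O_i>yM_i)\le Ce^{-cy^2K(j+1)}\qquad(y>0).\tag{9}$$

For one probe, put $\bar\theta=(\alpha\theta_t+\theta_{t+1})/2$. Then
$$\alpha y_t-y_{t+1}=2a_j\varepsilon^\top\bar\theta+\zeta,\qquad\zeta=u^\top(\alpha\theta_t-\theta_{t+1})+\alpha\eta_t-\eta_{t+1}.$$
The projection moves the state by at most $|\theta_t^\top\xi_t|/S+\|\xi_t\|^2/(2S)$. This has $L^p$ norm at most $C$, because $S\ge s\sqrt d\ge d$. As $\|u\|\le\sqrt d$, we get $\|\zeta\|_{L^p}\le C\sqrt N$.

The estimate $\hat\theta_i$ is the average of $\bar\theta_i$ over the probes, plus
$$f_i=\frac1{g_j}\sum_{\text{probes}}\varepsilon_i\Big(\sum_{l\in G\setminus\{i\}}\varepsilon_l\bar\theta_l+\frac\zeta{2a_j}\Big).$$
The signs are independent of the past and of $(\bar\theta,\zeta)$, so the summands are martingale differences.

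We use Burkholder's inequality [13] in the form $\|\sum D_k\|_{L^p}^2\le C_p\sum\|D_k\|_{L^p}^2$ for martingale differences $D_k$. Apply it to both sums. By (9), $\|\bar\theta_l\|_{L^p}\le CM_l$. Hence
$$\|f_i\|_{L^p}^2\le\frac C{g_j}\Big(\sum_{l\in G\setminus\{i\}}M_l^2+\frac N{a_j^2}\Big).$$
Our parameters satisfy $(|G|-1)/g_j\le1/(K\lambda_j)$ and $N/(g_ja_j^2)\le\Delta_j^2/(K\lambda_j)$. Jensen's inequality then gives
$$\sum_{i\in G}\mathbb E|f_i|^p\le C(K\lambda_j)^{-12}\sum_{i\in G}M_i^p.$$

Finally, $X_i\le2O_i+\rho M_i+|f_i|$ and $\rho\le1/32$. Therefore
$$Z_i\le8O_i\mathbf 1\{O_i>M_i/128\}+4|f_i|.$$
The claim follows from (9) and $\lambda_j^{-12}\le C8^{-j}$. □

### 4.2. Regret bound for both evolution models

**Theorem 3.** *For a sufficiently large universal $K$, the proposed method on $\mathcal D_\chi$ satisfies*
$$\bar r\le C\,\frac ds\min\Big\{s^2,\ \sigma+\sqrt d+\frac{d^2}{s^2}+\chi\log^2s\Big\}.$$

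*Proof.* Every policy has $\bar r\le2\mathbb E\|\theta_0\|_1\le Cds$. So we may assume $\Delta_0<s$, and it suffices to prove $\bar r\le C(d/s)(\Delta_0^2+\chi\log^2s)$.

If a level-$j$ entry has $Z_i=0$, then $X_i\le(\Delta_j+|\hat\theta_i|)/15$. This gives three facts for every time $t$ in the horizon of an entry:

1. If $|\hat\theta_i|\le\Delta_j/2$, then $|\theta_{t,i}|\le\Delta_j+Z_i$.
2. If $|\hat\theta_i|>\Delta_j/2$ and $Z_i=0$, then $|\theta_{t,i}|>\Delta_j/3$.
3. If $\hat\theta_i\theta_{t,i}\le0$, then $|\theta_{t,i}|\le Z_i$ when $Z_i>0$, and $|\theta_{t,i}|\le\Delta_j/15$ when $Z_i=0$.

**Step 1: the lists.** Let $W_j$ be the supremum of $\mathbb E\sum_iM_i^p$ over epochs of level $j$. Lemma 1(b) gives $W_J\le Ck_J\Delta_J^p$.

For $j<J$, apply fact 1 to the level-$(j+1)$ entry that made $i$ a candidate, and call its large error $Z_i'$. If $Z_i'=0$, then $|\theta_{t_0,i}|\le2\Delta_j$. Otherwise $M_i\le25Z_i'$. Lemmas 1(b) and 3 yield
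$$W_j\le Ck_j\Delta_j^p+(C/K)W_{j+1},$$
with $C$ independent of $K$.

Since $k_{j+1}\Delta_{j+1}^p=2^{p+1}k_j\Delta_j^p$, backward induction gives $W_j\le Ck_j\Delta_j^p$ for large $K$. We now fix $K$ and absorb it into the constants. A nonzero $Z_i$ exceeds $\Delta_j/16$, so every epoch of level $j$ satisfies
$$\mathbb E\sum_iZ_i\le C8^{-j}k_j\Delta_j,\qquad\mathbb E\,\#\{i:Z_i>0\}\le C8^{-j}k_j.\tag{10}$$

**Step 2: dropped candidates.** Let $T=\#\{i:|\theta_{t_0,i}|\le2\Delta_j\}$. The number $D$ of candidates dropped in an epoch of level $j<J$ is at most
$$(T-b_jh_j)^++\#\{i:Z_i'>0\}.$$
The first term vanishes if $d<26$. Otherwise it is at most $T(T-1)\cdots(T-12)/(b_jh_j/2)^{12}$. By Lemma 1(b) with $l=13$, the numerator has mean at most $Ck_j^{13}$. Using (8) and (10), we get
$$\mathbb ED\le C8^{-j}k_j.\tag{11}$$

**Step 3: regret of the base action.** Fix $t>4\tau_J+1$ and a coordinate $i$ on which $\bar x$ has the wrong sign. Its regret is $2|\theta_{t,i}|$. Let $j$ be the level that supplied the sign. By fact 3, either $|\theta_{t,i}|\le Z_i$ for that entry, or $|\theta_{t,i}|\le\Delta_j/15$.

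Consider the second case with $j\ge1$. Let $\mathcal E_{j-1}$ be the epoch that produced the current table $j-1$. For $l\ge j$, let $\mathcal E_l$ be the epoch that produced the table consulted at the start of $\mathcal E_{l-1}$. Since $\tau_{l+1}\ge2\tau_l$, the epoch $\mathcal E_l$ began at most $2\sum_{m\le l}n_m\le4\tau_l$ rounds before $t$. So $t$ lies in its horizon.

Coordinate $i$ is listed in $\mathcal E_J$ but not in $\mathcal E_{j-1}$. Hence, for some $l\ge j$, it is listed in $\mathcal E_l$ but not in $\mathcal E_{l-1}$. There are two possibilities.

- Its entry in $\mathcal E_l$ has $Z_i>0$. Then $|\theta_{t,i}|\le\Delta_l/15\le2Z_i$.
- Its entry has $Z_i=0$. By fact 2, it was a candidate for $\mathcal E_{l-1}$, so it was dropped. Also $|\theta_{t,i}|\le\Delta_{l-1}$.

The regret of the base action is therefore at most
$$2\Delta_0\,\#\{i:|\theta_{t,i}|\le\Delta_0\}+\sum_{j=0}^J\sum_{\mathcal E}\Big(4\sum_iZ_i+2\Delta_jD\Big).$$
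Here $\mathcal E$ runs over the epochs of level $j$ whose horizon contains $t$, of which there are at most nine. By Lemma 1(b), (10) and (11), the expectation is at most
$$Ck_0\Delta_0+C\sum_j8^{-j}k_j\Delta_j\le Cd\Delta_0^2/s.$$

**Step 4: cost of probing.** A probing round adds at most $2a_j\sum_{i\in G}|\theta_{t,i}|$ to the regret of the base action. By (9), the conditional mean of $|\theta_{t,i}|$ is at most $CM_i$. Moreover $\mathbb E\sum_iM_i\le W_j/\Delta_j^{p-1}\le Ck_j\Delta_j$.

Each listed coordinate is probed in $2g_j$ rounds per epoch. The cost per round is thus at most
$$C\sum_{j=0}^J\frac{a_jg_jk_j\Delta_j}{n_j}\le C\,\frac ds\sum_{j=0}^J(j+1)a_jg_j.$$
Recall that $\nu_j\le2^{-j}\Delta_0^2$. On $\mathcal D_1$ we have $a_jg_j\le1+\nu_j$, so the last sum is at most $C(\log^2s+\Delta_0^2)$. On $\mathcal D_0$ we have $a_jg_j\le2\nu_j+\sqrt{\nu_j}$, so it is at most $C\Delta_0^2$. □

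Theorems 1–3, returned to the original units, give the main result.

**Theorem 4.** *Consider the zero-mean process (2) with known parameters. For all $d\ge2$, $\rho\in(0,1)$, $S\in(0,\infty]$, $L,\sigma_w>0$, $\sigma_e\ge0$ and $\chi\in\{0,1\}$, the ratio of the optimal steady-state regret $r^*$ on $\mathcal D_\chi$ to expression (1) lies between two positive universal constants.*

## 5. COMPARISON WITH EARLIER BOUNDS

Take the unconstrained model with $\sigma_e\le L\sigma_w$. Theorem 4 gives the following orders.

| Reversion rate | Order of $r^*/(L\sigma_w)$ |
|---|---|
| $\rho\ge1/d$ | $\sqrt{d/\rho}$ |
| $d^{-3/2}\le\rho\le1/d$ | $d^{5/2}\rho^{3/2}$ |
| $\rho\le d^{-3/2}$ | $d\sqrt\rho+\chi\sqrt{d\rho}\,\log^2(1/\rho)$ |

The order $L\sigma_w\sqrt{d/\rho}$ of the upper bound in [1] is optimal exactly when $\rho$ is at least of order $1/d$. In that range every policy attains it. The lower bound in [1] is too small by a factor of order at least $\min\{1/\rho,\sqrt d\}$. The optimal regret peaks at $\rho\asymp1/d$, where it has order $L\sigma_wd$, and it tends to zero as $\rho\to0$.

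For the bounded model, put $\rho'=\max\{\rho,\,d\sigma_w^2/S^2\}$. If $\rho'<1$, then at every noise level the optimal regret has the same order as in the unconstrained model with rate $\rho'$. Otherwise it has order $LS$. The lower bound in [1, Theorem 3] grows without limit in $\sigma_w$ at fixed $S$. It therefore needs a restriction on the parameters, since the regret never exceeds $2LS$.

## 6. CONCLUSION

We determined, up to universal constants, the optimal steady-state regret of zero-mean mean-reverting linear bandits on the hypercube, with and without projection of the state. The same multiscale method is order-optimal in both models and in every dimension $d\ge2$. We did not optimize its constants or test it numerically. Nonzero means, unknown parameters and other action sets are outside the scope of these results.
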